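# The Minimum Number of Task Switches for Nonsmooth Convex Optimization on Shared Processors

Claude

*Autonomous unpublished manuscript*

***Abstract*—A network that serves several tasks can give only some of its processors to an optimization problem at any one time. We determine how often the processors must change tasks. Each of $n$ processors holds a convex $C$-Lipschitz function, at most $k<n$ of them work at a time, and the average of the functions is minimized over a ball of radius $R$. Communication is free, and the number of subgradient queries is arbitrary but independent of the dimension. We find the minimax error, in the worst case over dimensions, up to absolute constants for all $n$, $k$ and switch budgets. For $\varepsilon$ below a constant times $CR\sqrt{n-k}/n$, randomized algorithms need $\Theta((n-k)^{3/2}CR/(n\varepsilon))$ switches to reach expected error $\varepsilon$. Uniformly random switching attains this bound, whereas deterministic algorithms need $\Theta(\sqrt{n-k})$ times as many switches. The lower bound holds even if only one processor is away at a time. Its proof replaces the usual hard chain of coordinates by stages of jobs that can be completed in any order.**

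## I. Introduction

Distributed optimization is often run on processors that have other work to do. Shi and Eryilmaz [1] study this situation for the objective $\frac1n\sum_i f_i$, where only Processor $i$ can access $f_i$. Their method, Partially Updated Stochastic Subgradient Descent (PUSSD), modifies the distributed subgradient method of [2]. In each iteration, a processor takes a subgradient step with probability $p$ and otherwise serves another task. After $K$ iterations the error is $O(1/\sqrt K)$ for convex functions and $O(1/K)$ for strongly convex functions. They motivate this probabilistic switching by comparing it with hard partitioning of the processors and with time division multiplexing.

These schemes differ greatly in how often a processor changes tasks. Hard partitioning never makes a change, while PUSSD moves $np(1-p)$ processors onto the task in an average iteration. Since a change may require loading a different dataset, it is natural to ask how many changes are unavoidable.

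To isolate this cost, we let at most $k$ processors work at a time and do not charge for computation or communication. We call a period with a fixed set of working processors a *slot*, and write $m=n-k$. Our contributions, which concern dimension-independent guarantees for Lipschitz functions, are as follows.

- We prove that every randomized algorithm has worst-case error $\Omega(CR\sqrt m/(nK))$ after $K$ slots, however it chooses the working processors. In particular, joint access to any $n-1$ of the $n$ functions still leaves an error of order $CR/(nK)$.
- We determine the minimax error for every number of slots and every number of individual switches, with no logarithmic gap. When $kK\ge n$, the error after $K$ slots is $\Theta(CR\sqrt m/(kK))$. The upper bound also holds under the independent coin flips of PUSSD, with $k$ replaced by $pn$.
- With an added regularizer $\frac\mu2\|x\|^2$, the corresponding minimax error is $\Theta(C^2m/(\mu k^2K^2))$.
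- We determine the minimax error of deterministic algorithms. At high accuracy, randomization reduces the number of switches by a factor of order $\sqrt m$.

The gain over [1] comes from doing more work in each slot. We do not claim a saving in subgradients or messages.

### A. Related Works

The closest result is due to Woodworth and Srebro [3], whose oracle returns the gradient and proximal point of one function at a time. At high accuracy they prove lower bounds of $\Omega(\sqrt n\,CR/\varepsilon)$ calls for randomized algorithms and $\Omega(nCR/\varepsilon)$ for deterministic ones, with upper bounds that match up to logarithms. Our rates agree with theirs when $k=1$. Their randomized instance consists of $n/2$ independent problems, each held by two processors. Once $k\ge2$, it can therefore be solved to any accuracy with $O(n)$ switches, and a different construction is needed.

The lower bounds of [4], [5] count communication rounds, which are free here. Rounds are also counted in work on partial participation, such as [7] and the recent lower bounds under Hessian similarity in [8]. Eichner et al. [6] prove an $\Omega(1/K)$ bound for $K$ cycles through data blocks in a prescribed order. Yi et al. [9] let a sampled cohort communicate many times and solve a joint proximal problem. For differentiable strongly convex functions, they prove convergence to a neighborhood of the solution. We know of no earlier tight bound for nonsmooth sums with unrestricted joint access to $k$ functions, for general $k$.

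Several of our tools are borrowed. We use the random rotations and insensitive differences of [3], and the idea of spreading a flow over random paths to reduce its energy [16]. Our algorithm combines the proximal method of multipliers [11], an exact dual block step as in [12], and multilevel debiasing [13], which was applied to proximal points in [14], [15]. Its last phase is minibatch-prox, with the stability analysis of [10].

### B. Notation

We write $[n]=\{1,\dots,n\}$ and $a_+=\max\{a,0\}$. The norm $\|\cdot\|$ is Euclidean, and $\Pi_\chi$ is the projection onto $\chi$. For vectors $y_1,\dots,y_n$, their mean is $\bar y$ or $\operatorname{avg}_i y_i$. The relation $a\asymp b$ means that $a/b$ lies between two positive absolute constants.

## II. Model and Basic Algorithm

We consider the problem
$$\min_{x\in\chi} f(x)=\frac1n\sum_{i=1}^n f_i(x), \tag{1}$$
and denote a minimizer by $x^*$.

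**Assumption 1.** *Each $f_i:\mathbb R^d\to\mathbb R$ is convex and $C$-Lipschitz, and $\chi=\{x:\|x\|\le R\}$.*

Fix $1\le k<n$ and let $m=n-k$. At the start of slot $t$, an algorithm chooses an *active set* $S_t\subseteq[n]$ with $|S_t|\le k$. During the slot it makes queries $(i,x)$ with $i\in S_t$ and $x\in\mathbb R^d$. A query returns $f_i(x)$ and a subgradient of $f_i$ at $x$. Every choice may depend on all earlier answers and on a random seed. The algorithm finally outputs $\hat x\in\chi$. Its number of *switches* is
$$\sum_{t\ge2}|S_t\setminus S_{t-1}|.$$

An algorithm is specified for all dimensions and makes at most $Q$ queries, where $Q$ is any finite number independent of $d$. Its error is the supremum of $\mathbb E f(\hat x)-f(x^*)$ over dimensions, instances and choices of subgradients. Let $\mathcal E_{\rm sw}(W)$ be the infimum of this error over algorithms that always use at most $W$ switches. Define $\mathcal E_{\rm slot}(K)$ in the same way for at most $K$ slots.

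Since all answers are shared, our lower bounds hold on every communication graph. The upper bounds hold on any connected graph whose inactive processors forward messages.

We consider two switching rules, each independent across slots.

- In *uniform switching*, $S_t$ is a uniformly random $k$-subset, and we set $p=k/n$.
- In *independent switching*, each processor is active with probability $p\in(0,1)$, independently of the others. This is the rule of PUSSD, and it limits only the expected size of $S_t$.

In both cases put $q=1-p$ and $\nu=\sqrt{q/n}$.

We state the algorithms for $C=R=1$ and without a constraint. This loses only a factor of two. Indeed, the functions $\frac12(f_i+\operatorname{dist}(\cdot,\chi))$ are 1-Lipschitz, and their average at $x$ is at least $\frac12f(\Pi_\chi x)$, with equality on $\chi$. We can therefore minimize their average over $\mathbb R^d$ and project the output.

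---

**Algorithm 1** Minibatch-prox, with inputs $(c,r,K)$

1. Set $x^0=c$ and $\eta=r\sqrt{p/K}/(2\nu)$.
2. In slots $t=1,\dots,K$, compute
$$x^t=\arg\min_x\Big\{\frac1{pn}\sum_{i\in S_t}f_i(x)+\frac{\|x-x^{t-1}\|^2}{2\eta}\Big\}.$$
3. Return $\frac1K\sum_{t=1}^K x^t$.

---

For a faster rate, we represent each inactive processor by a stored vector. Let $\beta=\nu$ and $\gamma=1/(2\nu)$. Given a center $z=(c,w_1,\dots,w_n)$, define
$$h_i(x)=\min_u\Big\{f_i(u)+\frac{\|u-x-\beta w_i\|^2}{2\beta}\Big\}. \tag{2}$$
A slot with active set $S$ updates the stored vectors $y_1,\dots,y_n$ by
$$\begin{aligned}
x^+&=\arg\min_x\Big\{\frac1n\sum_{i\in S}h_i(x)+\frac1n\sum_{i\notin S}\langle y_i,x\rangle+\frac{\|x-c\|^2}{2\gamma}\Big\},\\
y_i^+&=\nabla h_i(x^+)\quad(i\in S),\qquad y_i^+=y_i\quad(i\notin S).
\end{aligned} \tag{3}$$
This update needs only the active functions.

---

**Algorithm 2** Optimization in at most $K$ slots

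1. If $pK<54$, return the output of Algorithm 1 on $(0,1,K)$.
2. Set $N=\lfloor pK/54\rfloor$ and $B=\lceil12/p\rceil$. Draw independent $G_0,\dots,G_{N-1}$ with $\mathbb P(G_t=\ell)=2^{-\ell}$ for $\ell\ge1$.
3. If $\sum_tG_t>3N$, return the output of Algorithm 1 on $(0,1,\lceil1/p\rceil)$.
4. Set $z^0=0$. For $t=0,\dots,N-1$:
   - Write $z^t=(c,w)$ and initialize $y_i=w_i-\bar w$.
   - Run (3) for $(G_t+1)B$ slots. Let $z^{t,\ell}$ be the value of $(c-\gamma\bar y,y)$ after $\ell B$ of them.
   - Set $\hat z^t=z^{t,1}+2^{G_t}(z^{t,G_t+1}-z^{t,G_t})$ and $z^{t+1}=\frac12(z^t+\hat z^t)$.
5. Let $\hat c$ be the first component of $\frac1N\sum_t\hat z^t$. Return the output of Algorithm 1 on $(\hat c,\sqrt3/N,\lceil1/p\rceil)$.

---

Steps 4 and 5 use at most $4NB+\lceil1/p\rceil\le54N/p\le K$ slots.

## III. Lower Bounds and Convergence Results

We first give the main lower bound. It allows the working processors to be chosen one at a time, as answers arrive.

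**Theorem 1.** *Let $1\le j<n$ and $M\ge1$ be integers. Consider a randomized algorithm with a dimension-independent query budget. Suppose that, in every run, its queries can be divided into at most $M$ consecutive blocks, each involving at most $n-j$ processors. Then there are a dimension and an instance satisfying Assumption 1 for which*
$$\mathbb E f(\hat x)-f(x^*)\ge\frac{CR\sqrt j}{576\,nM}.$$

*Proof.* See Appendix A. □

**Remark 1.** *The usual hard instance is a chain of coordinates whose links belong to different processors. If only $j$ processors are absent, one block can cross about $n/j$ randomly assigned links. We replace such a run of links by a stage with about $n/j$ jobs, which may be completed in any order. One absent owner still blocks the stage. The many possible orders, however, spread each processor's subgradient over many coordinates and reduce its norm. The dimension that we use is exponentially large, and we have not tried to reduce it.*

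The next theorem shows what random switching achieves.

**Theorem 2.** *Under Assumption 1, with uniform or independent switching, Algorithm 2 combined with the reduction of Section II satisfies*
$$\mathbb E f(\hat x)-f(x^*)=O\left(CR\sqrt{\frac{1-p}{n}}\,\min\Big\{\frac1{\sqrt{pK}},\frac1{pK}\Big\}\right).$$
*The implied constant is absolute. A dimension-independent number of queries suffices, even if they return only unbiased stochastic subgradients of norm at most $C$.*

*Proof.* See Appendix B. □

Together these results determine the minimax errors.

**Theorem 3.** *Under Assumption 1, for all integers $1\le k<n$, $K\ge1$ and $W\ge0$,*
$$\mathcal E_{\rm slot}(K)\asymp CR\,\rho(K),\qquad \rho(K):=\min\Big\{\sqrt{\frac{m}{nkK}},\ \frac{\sqrt m}{kK}\Big\},$$
$$\mathcal E_{\rm sw}(W)\asymp CR\,\rho_{\rm sw}(W),\qquad \rho_{\rm sw}(W):=\frac mn\min\Big\{\frac1{\sqrt{W'}},\ \frac{\sqrt m}{W'}\Big\},$$
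*where $W'=W+\min\{k,m\}$.*

*Proof.* By scaling, take $C=R=1$. Put $s=\min\{k,m\}$, so that $km/n\le s\le2km/n$. After enlarging its active sets to size $k$, an algorithm with $K$ slots makes at most $(K-1)s$ switches. Moreover, $K=1+\lfloor W/s\rfloor$ satisfies $W'/2\le Ks\le W'$, and hence $\rho(K)\asymp\rho_{\rm sw}(W)$. It thus suffices to bound $\mathcal E_{\rm slot}$ from above and $\mathcal E_{\rm sw}$ from below. The first bound is Theorem 2 with uniform switching.

For the second, group consecutive slots. Start a new group as soon as more than $m/2$ switches have occurred since the first slot of the current group. Each group involves at most $k+\lfloor m/2\rfloor$ processors. The hypothesis of Theorem 1 therefore holds with
$$j=\lceil m/2\rceil,\qquad M=1+\lfloor2W/m\rfloor. \tag{4}$$
This gives error $\Omega(m^{3/2}/(n(m+W)))$, which suffices when $W'\ge m/4$.

If $W'<m/4$, then $s=k$ and at most $b:=W'$ processors are ever queried. Divide the processors as evenly as possible into $2b$ groups. The fraction $\alpha_g$ in group $g$ lies in $[1/(4b),1/b]$. Give each processor in group $g$ the function $\xi_gx_g$ on $\mathbb R^{2b}$, where the $\xi_g$ are independent uniform signs. The optimal value is $-\|\alpha\|$.

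Let $I$ be the set of queried groups, so $|I|\le b$. Given the seed and the answers, the signs outside $I$ remain uniform. The conditional expected error is therefore at least
$$\|\alpha\|-\|\alpha_I\|\ge\frac{\|\alpha_{I^c}\|^2}{2\|\alpha\|}\ge\frac1{32\sqrt b}.$$
Some fixed choice of signs has at least this expected error. □

For $\varepsilon$ below a sufficiently small constant times $CR\sqrt m/n$, Theorem 3 says that accuracy $\varepsilon$ takes
$$\Theta\Big(\frac{\sqrt{n-k}}{k}\cdot\frac{CR}\varepsilon\Big)\text{ slots}\qquad\text{and}\qquad\Theta\Big(\frac{(n-k)^{3/2}}{n}\cdot\frac{CR}\varepsilon\Big)\text{ switches}. \tag{5}$$
For $k\le n/2$, the order of the number of switches does not depend on $k$. Joint access to half of the network thus saves only a constant factor over access to one processor at a time. The case $W=0$ shows that the best randomized hard partition has error $\Theta(CR\sqrt{m/(nk)})$.

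For strongly convex objectives, the rates are squared.

**Theorem 4.** *In place of Assumption 1, suppose that $\chi=\mathbb R^d$ and $f_i=\psi_i+\frac\mu2\|\cdot\|^2$, where $\mu>0$ and each $\psi_i$ is convex and $C$-Lipschitz. Then the minimax errors with $K$ slots and with $W$ switches are, respectively,*
$$\Theta\big(C^2\rho(K)^2/\mu\big)\qquad\text{and}\qquad\Theta\big(C^2\rho_{\rm sw}(W)^2/\mu\big).$$

*Proof.* See Appendix C. □

## IV. Switching without Randomization

Let $\mathcal E_{\rm det}(W)$ be the counterpart of $\mathcal E_{\rm sw}(W)$ for deterministic algorithms. Such an algorithm may use a fixed time-division schedule or adapt its schedule to the answers. The following theorem extends the deterministic bounds of [3] to every $k$, by adapting their arguments.

**Theorem 5.** *Under Assumption 1, for all $1\le k<n$ and $W\ge0$,*
$$\frac{CR\,m^2}{8n(m+W)}\le\mathcal E_{\rm det}(W)\le\frac{6\,CR\,m^2}{n(m+W)}.$$

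*Proof.* Take $C=R=1$. For real numbers $a_0,\dots,a_\ell$ and $\delta>0$, we have
$$-\min\{a_0,1\}+\sum_{t=1}^{\ell}(a_{t-1}-a_t-\delta)_+\ge-\min\{a_\ell,1\}-\ell\delta, \tag{6}$$
because the sum is at least $(a_0-a_\ell)_+-\ell\delta$.

*Lower bound.* Take $j$ and $M$ from (4). Cut the queries into blocks greedily, closing a block just before it would involve more than $n-j$ processors. This can be done online and gives at most $M$ blocks. Pad with empty blocks if necessary.

Choose a unit vector $e_1$ in dimension $Q+M+2$. At the end of block $t$, choose a set $J_t$ of $j$ processors not queried in that block. Also choose a unit vector $e_{t+1}$ orthogonal to $e_1,\dots,e_t$ and to all query points of blocks $1,\dots,t$. Require $e_{M+1}$ to be orthogonal to the output as well. With $\phi_t(x)=\sqrt{M+1}\langle e_t,x\rangle$ and $\delta=1/(2M)$, define
$$f_i=\frac1{M+1}\Big[-\frac jn\min\{\phi_1,1\}+\sum_{t:\,i\in J_t}(\phi_t-\phi_{t+1}-\delta)_+\Big].$$
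In a subgradient of the bracket, each $\nabla\phi_t$ has a coefficient in $[-1,1]$. Hence $f_i$ is 1-Lipschitz.

Answer queries in block $t$ using the first term and the summands with index below $t$. These answers are consistent with the final functions. Summand $t$ does not occur in any function queried in that block, and later summands vanish near its query points.

The unit vector with all $\phi_t=1$ has objective value $-j/(n(M+1))$. By (6), the output has value at least $-j/(2n(M+1))$. Substituting (4) gives the lower bound.

*Upper bound.* Fix a set $J$ of $m$ processors and replace their functions by Moreau envelopes with parameter $\lambda$. This changes $f$ by at most $m\lambda/(2n)$ and makes their contribution $m/(n\lambda)$-smooth. Its gradient can be computed by visiting every processor in $J$. The proximal map of the remaining sum, including the constraint, can be computed with active set $[n]\setminus J$. An iteration of FISTA therefore takes at most $2m$ switches.

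For an $L$-smooth convex term and initial distance at most one, $N\ge1$ iterations of FISTA give error at most $2L/(N+1)^2$ [17, Theorem 4.4]. With $\lambda=2/(N+1)$, the total error is at most $2m/(n(N+1))$. The same bound holds for $N=0$ if we minimize the sum outside $J$ over $\chi$.

Take $N=\lfloor W/(2m)\rfloor$, so that $N+1\ge(m+W)/(3m)$. The subproblems can be solved to arbitrary accuracy with finitely many queries, as at the end of Appendix B. □

In the range of (5), deterministic algorithms need $\Theta((n-k)^2CR/(n\varepsilon))$ switches. Randomization therefore saves a factor of order $\sqrt{n-k}$, the square root of the number of processors serving other tasks.

## V. Conclusion

We determined the dimension-independent cost in task switches of minimizing a sum of Lipschitz convex functions, with or without a quadratic regularizer, under every cap $k<n$ on the number of active processors. Uniformly random switching is optimal up to constants, which supports the probabilistic design of [1]. With enough work in each slot, the rates $1/\sqrt K$ and $1/K$ improve to $1/K$ and $1/K^2$, and no schedule obeying the cap improves them further. We leave open the smooth case and the smallest dimension in which Theorem 1 holds.

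## References

[1] Z. Shi and A. Eryilmaz, "A flexible distributed stochastic optimization framework for concurrent tasks in processing networks," *IEEE/ACM Transactions on Networking*, 2021.

[2] S. S. Ram, A. Nedić, and V. V. Veeravalli, "Distributed stochastic subgradient projection algorithms for convex optimization," *Journal of Optimization Theory and Applications*, vol. 147, 2010.

[3] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives," in *NeurIPS*, 2016.

[4] Y. Arjevani and O. Shamir, "Communication complexity of distributed convex learning and optimization," in *NeurIPS*, 2015.

[5] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié, "Optimal convergence rates for convex distributed optimization in networks," *Journal of Machine Learning Research*, vol. 20, 2019.

[6] H. Eichner, T. Koren, H. B. McMahan, N. Srebro, and K. Talwar, "Semi-cyclic stochastic gradient descent," in *ICML*, 2019.

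[7] L. Condat, I. Agarský, G. Malinovsky, and P. Richtárik, "TAMUNA: Doubly accelerated distributed optimization under partial participation," arXiv:2302.09832, 2023.

[8] R. Wang, "Hessian-similar optimization with capped participation: Lower bounds and virtual masters," arXiv:2610.33835, 2026.

[9] K. Yi, T. Kharisov, I. Sokolov, and P. Richtárik, "Cohort squeeze: Beyond a single communication round per cohort in cross-device federated learning," arXiv:2406.01115, 2024.

[10] J. Wang, W. Wang, and N. Srebro, "Memory and communication efficient distributed stochastic optimization with minibatch-prox," in *COLT*, 2017.

[11] R. T. Rockafellar, "Augmented Lagrangians and applications of the proximal point algorithm in convex programming," *Mathematics of Operations Research*, vol. 1, 1976.

[12] Z. Qu, P. Richtárik, M. Takáč, and O. Fercoq, "SDNA: Stochastic dual Newton ascent for empirical risk minimization," in *ICML*, 2016.

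[13] J. H. Blanchet and P. W. Glynn, "Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization," in *Winter Simulation Conference*, 2015.

[14] H. Asi, Y. Carmon, A. Jambulapati, Y. Jin, and A. Sidford, "Stochastic bias-reduced gradient methods," in *NeurIPS*, 2021.

[15] Y. Carmon, A. Jambulapati, Y. Jin, and A. Sidford, "RECAPP: Crafting a more efficient Catalyst for convex optimization," in *ICML*, 2022.

[16] R. Lyons and Y. Peres, *Probability on Trees and Networks*. Cambridge University Press, 2016.

[17] A. Beck and M. Teboulle, "A fast iterative shrinkage-thresholding algorithm for linear inverse problems," *SIAM Journal on Imaging Sciences*, vol. 2, 2009.

## Appendix A: Proof of Theorem 1

Take $C=R=1$, $N=8M$ and $T=\lceil n/j\rceil$.

### 1) A random path

Let $H=(H_1,\dots,H_N)$, where each $H_s\subseteq[n]$ contains each processor independently with probability $1/j$. We regard $H_s$ as the set of processors with a job in stage $s$. Give the jobs independent completion times $\tau_{s,i}\in(0,1)$ with distribution function $\theta(u)=\sin^2(\pi u/2)$. This function makes the Fisher information of a Bernoulli variable with mean $\theta(u)$ constant:
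$$\frac{\theta'(u)^2}{\theta(u)}+\frac{\theta'(u)^2}{1-\theta(u)}=\pi^2. \tag{7}$$

The path runs through stages $s=1,\dots,N$. At time $u\in[0,1)$ of stage $s$, its state is
$$(H,s,c,A),\qquad c=\lfloor Tu\rfloor+1,\qquad A=\{i\in H_s:\tau_{s,i}\le u\}.$$
Almost surely, every change of state has one of two types.

- An *$i$-step* adds the single processor $i$ to $A$.
- A *clock step* either increases $c$ and leaves $A$ unchanged, or moves from $(H,s,T,H_s)$ to $(H,s+1,1,\emptyset)$.

The path starts at $v_{\rm in}(H)=(H,1,1,\emptyset)$, ends at $v_{\rm out}(H)=(H,N,T,H_N)$, and never returns to a state.

Let $P_v$ be the probability of visiting $v$, and let $\mathcal V$ be the finite set of states with $P_v>0$. Stage $s$ visits $T+|H_s|$ states, so
$$L:=\sum_{v\in\mathcal V}P_v=N(T+n/j)\le3Nn/j.$$

### 2) The functions

For orthonormal vectors $(e_v)_{v\in\mathcal V}$ in $\mathbb R^d$, put $\phi_v(x)=\sqrt{L/P_v}\,\langle e_v,x\rangle$. Let $\delta=1/(4L)$ and define
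$$\begin{aligned}
g_0&=\mathbb E_{\rm path}\Big[-\min\{\phi_{v_{\rm in}(H)},1\}+\sum_{\text{clock steps }v\to w}(\phi_v-\phi_w-\delta)_+\Big],\\
g_i&=\mathbb E_{\rm path}\Big[\sum_{i\text{-steps }v\to w}(\phi_v-\phi_w-\delta)_+\Big],\\
F_i&=g_0+ng_i.
\end{aligned}$$
These are finite nonnegative combinations of convex functions. The path has been averaged out, so one instance contains all possible values of $H$.

In $F=\operatorname{avg}_iF_i$, every step of the path is counted once. The unit vector $\sum_v\sqrt{P_v/L}\,e_v$ has all $\phi_v=1$, so
$$\min_\chi F\le-1. \tag{8}$$

**Lemma 1.** *Each $F_i$ is $\Lambda$-Lipschitz, where $\Lambda=9nN/\sqrt j$. This remains true if any of its step terms are deleted.*

*Proof.* In a subgradient of $g_0$, consider the coefficient of $\nabla\phi_v$. Steps leaving $v$ contribute a number in $[0,P_v]$. Steps entering $v$, or the initial term, contribute a number in $[-P_v,0]$. The squared norm of the subgradient is therefore at most $\sum_vP_v^2\,L/P_v=L^2$.

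Let $J_i(v)$ be the expected number of $i$-steps incident to $v$. In the same way, subgradients of $g_i$ have squared norm at most $L\sum_vJ_i(v)^2/P_v$.

Fix $v=(H,s,c,A)$ with $i\in H_s$, since otherwise $J_i(v)=0$. Let $P(H)$ be the probability of $H$, and set
$$I_c=\Big[\frac{c-1}T,\frac cT\Big),\qquad b_u(A)=\theta(u)^{|A|}(1-\theta(u))^{|H_s|-|A|}.$$
For each $u\in I_c$, the path is at $v$ at time $u$ of stage $s$ with probability $P(H)b_u(A)$. Hence
$$P_v\ge T\,P(H)\int_{I_c}b_u(A)\,du.$$

An $i$-step can enter $v$ only if $i\in A$, and can leave it only if $i\notin A$. Conditioning on $\tau_{s,i}$ gives
$$J_i(v)=P(H)\int_{I_c}b_u(A)r_u(A)\,du,\qquad
r_u(A)=\begin{cases}\theta'(u)/\theta(u),&i\in A,\\ \theta'(u)/(1-\theta(u)),&i\notin A.\end{cases}$$
By the Cauchy–Schwarz inequality,
$$\frac{J_i(v)^2}{P_v}\le\frac{P(H)}T\int_{I_c}b_u(A)r_u(A)^2\,du.$$
Equation (7) says that $\sum_Ab_u(A)r_u(A)^2=\pi^2$. The expected number of stages containing $i$ is $N/j$. Summing over all states therefore yields
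$$\sum_v\frac{J_i(v)^2}{P_v}\le\frac{\pi^2N}{Tj}\le\frac{\pi^2N}n.$$
Thus $F_i$ has Lipschitz constant at most
$$L+n\sqrt{L\pi^2N/n}\le(3+\pi\sqrt3)\,nN/\sqrt j\le\Lambda.$$
Deleting step terms preserves all the bounds on coefficients. □

The hard instance is
$$f_i(x)=\tfrac12\max\{F_i(x)/\Lambda,\ 2\|x\|-3\}, \tag{9}$$
with an oracle that returns the subgradient of least norm. Each $f_i$ is convex and 1-Lipschitz. Since $F_i(0)=0$, we have $f_i=F_i/(2\Lambda)$ on $\chi$, and $f_i(x)=\|x\|-3/2$ when $\|x\|>3$.

### 3) Revealed states

Cut the queries into blocks greedily, closing a block just before it would involve more than $n-j$ processors. This rule is online and uses no more blocks than any other division.

For every $H$, set $\sigma_0(H)=0$. At a query in block $t$, let $U$ be the set of processors queried in that block so far, including the current one. Define
$$\sigma(H)=\min\{s:\ \sigma_{t-1}(H)<s\le N,\ H_s\not\subseteq U\},$$
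with $\min\emptyset=\infty$. Let $\sigma_t(H)$ be its value at the end of block $t$. The current *revealed set* is
$$D=\{(H,s,c,A)\in\mathcal V:\ s<\sigma(H),\ \text{or }s=\sigma(H)\text{ and }A\subseteq U\}.$$
Before the first query, set $D=\emptyset$.

**Lemma 2.** *For every query sequence with at most $M$ blocks:*

*(a) The set $D$ only grows, and at every query it contains all initial states.*

*(b) At a query to Processor $i$, no clock step or $i$-step has exactly one endpoint in $D$.*

*(c) The final set $D$ satisfies $\sum_{H:\,v_{\rm out}(H)\in D}P(H)\le1/4$.*

*Proof.* Within a block, both $U$ and $\sigma(H)$ are nondecreasing. At a new block, $\sigma(H)$ increases strictly unless it is already infinite. Also $\sigma(H)\ge1$ and $\emptyset\subseteq U$. This proves (a).

For (b), only steps meeting stage $\sigma=\sigma(H)$ need to be checked. Within that stage, neither a clock step nor the addition of $i\in U$ changes whether $A\subseteq U$. The step entering the stage has both endpoints in $D$, since it ends with $A=\emptyset$. The step leaving it has neither endpoint in $D$, since it starts with $A=H_\sigma\not\subseteq U$.

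For (c), fix the query sequence, and let $U_t$ be the processors queried in block $t$. Draw $H$ independently and extend it to an infinite i.i.d. sequence, dropping the restriction $s\le N$. Each increment $\sigma_t-\sigma_{t-1}$ is then geometric with success probability
$$1-(1-1/j)^{n-|U_t|}\ge1-e^{-1}>1/2.$$
The final value of $\sigma$ has mean at most $2M$. The state $v_{\rm out}(H)$ is revealed only if this value exceeds $N=8M$. Markov's inequality proves (c). □

Part (c) holds separately for every query sequence, so it also holds for sequences chosen adaptively.

### 4) Arbitrary randomized algorithms

Choose $(e_v)$ uniformly among orthonormal families. Consider an auxiliary run in which each query is answered from (9) after deleting all step terms with both endpoints outside the current $D$. Stop this run with output $0$ if it would exceed $Q$ queries or $M$ blocks. By Lemma 2(a) and (b), its answers depend only on the revealed vectors.

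Each query, and the revealed set at that query, is determined by the seed and the previously revealed vectors. By induction, conditionally on this information, the remaining vectors form a uniform orthonormal family in the orthogonal complement of the previously revealed ones.

Call a point $x$ *good* if $|\phi_v(x)|<\delta/2$ for every $v$ outside the current $D$. An unrevealed $e_v$ satisfies $\mathbb E\langle e_v,x\rangle^2\le\|x\|^2/(d-|\mathcal V|)$ under this conditioning. Hence the probability that the output, or some query point of norm at most 3, is not good is at most
$$\frac{36(Q+1)}{\delta^2(d-|\mathcal V|)}\sum_{v\in\mathcal V}\frac L{P_v}.$$
Choose $d$ so that this is at most $1/2$.

Suppose that all these points are good. At a query point of norm at most 3, every deleted term vanishes in a neighborhood. At a point of larger norm, both the true and the modified functions equal $\|x\|-3/2$ in a neighborhood, by Lemma 1. The auxiliary run and the true run therefore coincide.

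Apply (6) along each path and average. The expected number of steps is $L-1$, so Lemma 2(c) gives
$$F(\hat x)\ge-\mathbb E_{\rm path}\min\{\phi_{v_{\rm out}(H)}(\hat x),1\}-\delta(L-1)\ge-\frac14-\frac\delta2-\delta(L-1)\ge-\frac12.$$
By (8) and (9), the error is at least $1/(4\Lambda)$ with probability at least $1/2$. Its expectation is therefore at least
$$\frac1{8\Lambda}=\frac{\sqrt j}{576\,nM}.$$
Some fixed orthonormal family has at least this expected error. □

## Appendix B: Proof of Theorem 2

By Section II, we may assume that the $f_i$ are 1-Lipschitz and that $f$ has a global minimizer with $\|x^*\|\le1$. For use in Appendix C, we allow the instance to be random, fixed before the algorithm starts, and use only $\mathbb E\|x^*\|^2\le1$. We first assume that all subproblems are solved exactly.

### 1) Algorithm 1

**Lemma 3.** *For points $c$ and $u$ fixed before its first slot, the output $\hat x$ of Algorithm 1 satisfies*
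$$\mathbb Ef(\hat x)\le f(u)+\frac{\nu}{\sqrt{pK}}\Big(\frac{\|u-c\|^2}r+r\Big).$$

*Proof.* Write $f_S=\frac1{pn}\sum_{i\in S}f_i$. The optimality of $x^t$ gives
$$f_{S_t}(x^t)-f_{S_t}(u)\le\frac{\|u-x^{t-1}\|^2-\|u-x^t\|^2}{2\eta}.$$
Condition on the earlier slots. Then $\mathbb Ef_{S_t}(u)=f(u)$.

Under either switching rule, the laws of $S_t$ given $i\in S_t$ and given $i\notin S_t$ can be coupled so that the sets differ in at most two elements. The two objectives then differ by a $2/(pn)$-Lipschitz function. By strong convexity, their minimizers are within distance $2\eta/(pn)$. Thus
$$\mathbb E[f(x^t)-f_{S_t}(x^t)]=q\operatorname{avg}_i\big(\mathbb E[f_i(x^t)\mid i\notin S_t]-\mathbb E[f_i(x^t)\mid i\in S_t]\big)\le\frac{2\eta\nu^2}p. \tag{10}$$
Sum over $t$, use convexity, and substitute the value of $\eta$. □

When $pK<54$, the lemma with $u=x^*$ proves the bound of the theorem. Assume from now on that $pK\ge54$.

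### 2) An unbiased proximal step

For $z=(x,y_1,\dots,y_n)$, use the Hilbert norm
$$\|z\|_*^2=\|x\|^2/\gamma+\beta\operatorname{avg}_i\|y_i\|^2,$$
with inner product $\langle\cdot,\cdot\rangle_*$.

Given $z=(c,w)$, let $\tilde x$ minimize $\operatorname{avg}_ih_i(x)+\|x-c\|^2/(2\gamma)$. Put $\tilde y_i=\nabla h_i(\tilde x)$ and $\tilde z=(\tilde x,\tilde y)$. The optimality conditions for this problem and for (2) give
$$\tilde x=c-\gamma\operatorname{avg}_i\tilde y_i,\qquad \tilde y_i\in\partial f_i(u_i),\qquad u_i:=\tilde x+\beta(w_i-\tilde y_i). \tag{11}$$

We first analyze Step 4 without the test in Step 3.

**Lemma 4.** *Conditionally on the preceding outer iterations,*
$$\mathbb E\hat z^t=\tilde z^t,\qquad \mathbb E\|\hat z^t-\tilde z^t\|_*^2\le r_t^2,\qquad\text{where } r_t:=\|z^t-\tilde z^t\|_*.$$

*Proof.* Let $e_i=y_i-\tilde y_i$ and $V=\beta\operatorname{avg}_i\|e_i\|^2+\frac\gamma2\|\bar e\|^2$. In one update (3), put $a=\frac1n\sum_{i\notin S}e_i$. Optimality gives $x^+-\tilde x=-\gamma\bar e^+$. Each $h_i$ is convex and $1/\beta$-smooth, so cocoercivity yields
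$$\frac\beta n\sum_{i\in S}\|e_i^+\|^2\le\langle x^+-\tilde x,\bar e^+-a\rangle\le-\frac\gamma2\|\bar e^+\|^2+\frac\gamma2\|a\|^2.$$
Therefore
$$V^+\le\frac\beta n\sum_{i\notin S}\|e_i\|^2+\frac\gamma2\|a\|^2.$$

The vector $a$ has mean $q\bar e$. Its variance is $\frac{pq}n\operatorname{avg}_i\|e_i\|^2$ under independent switching and $\frac{pq}{n-1}\operatorname{avg}_i\|e_i-\bar e\|^2$ under uniform switching. Both are at most $2p\nu^2\operatorname{avg}_i\|e_i\|^2$. Since $\gamma\nu^2=\beta/2$,
$$\mathbb EV^+\le(q+p/2)\,\beta\operatorname{avg}_i\|e_i\|^2+q^2\frac\gamma2\|\bar e\|^2\le(1-p/2)V.$$

Initially $\bar y=0$, so $\bar e=(\tilde x-c)/\gamma$. Also $e_i$ differs from $w_i-\tilde y_i$ by a common vector, so
$$\operatorname{avg}_i\|e_i\|^2\le\operatorname{avg}_i\|w_i-\tilde y_i\|^2+\|\bar e\|^2.$$
As $\beta\le\gamma$, the initial value of $V$ is at most $\frac32r_t^2$. At all times, $\|(c-\gamma\bar y,y)-\tilde z^t\|_*^2\le2V$. Hence, for $\ell\ge1$,
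$$\mathbb E\|z^{t,\ell}-\tilde z^t\|_*^2\le3e^{-6\ell}r_t^2\le100^{-\ell}r_t^2.$$

Averaging over $G_t$ gives an absolutely convergent telescoping series, so $\mathbb E\hat z^t=\tilde z^t$. The root mean square error is at most
$$\frac{r_t}{10}+r_t\Big(\sum_{\ell\ge1}2^\ell(1.1\cdot10^{-\ell})^2\Big)^{1/2}\le r_t.\qquad\square$$

### 3) The outer iterations

Let $\zeta^t=\hat z^t-\tilde z^t$. For any fixed $z'$, expanding the square and applying Lemma 4 gives
$$\mathbb E\|z^{t+1}-z'\|_*^2\le\mathbb E\Big[\|z^t-z'\|_*^2-\langle z^t-\tilde z^t,\tilde z^t-z'\rangle_*-\tfrac12r_t^2\Big]. \tag{12}$$
If $z'=(x^*,y)$ with $\bar y=0$, then (11) implies
$$\langle z^t-\tilde z^t,\tilde z^t-z'\rangle_*=\operatorname{avg}_i\langle\tilde y_i^t-y_i,\ u_i^t-x^*\rangle. \tag{13}$$

First choose $y_i^*\in\partial f_i(x^*)$ with mean zero, and take $z'=z^*:=(x^*,y^*)$. Then $\mathbb E\|z^*\|_*^2\le3\nu$, and (13) is nonnegative by monotonicity. Summing (12) gives
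$$\mathbb E\|z^N-z^*\|_*^2\le3\nu,\qquad\sum_t\mathbb Er_t^2\le6\nu.$$
The $\zeta^t$ are martingale differences, and $\sum_t(\tilde z^t-z^t)=2z^N-\sum_t\zeta^t$. Consequently,
$$\mathbb E\Big\|\sum_t\zeta^t\Big\|_*^2\le6\nu,\qquad
\Big(\mathbb E\Big\|\sum_t(\tilde z^t-z^t)\Big\|_*^2\Big)^{1/2}\le(4+\sqrt2)\sqrt{3\nu}\le10\sqrt\nu. \tag{14}$$

Next take $z'=(x^*,0)$. By convexity, (13) is at least $\operatorname{avg}_if_i(u_i^t)-f(x^*)$. Thus
$$\sum_t\mathbb E\big[\operatorname{avg}_if_i(u_i^t)-f(x^*)\big]\le2\nu.$$

Let $\tilde c=\frac1N\sum_t\tilde x^t$. By (11), the time average of $u_i^t$ differs from $\tilde c$ by $\frac\beta N\sum_t(w_i^t-\tilde y_i^t)$. By (14), the norm of this difference, averaged over $i$, has expectation at most $10\nu/N$. Convexity and Lipschitz continuity now give the first bound below. The second follows from the first part of (14).
$$\mathbb E[f(\tilde c)-f(x^*)]\le\frac{12\nu}N,\qquad\mathbb E\|\hat c-\tilde c\|^2\le\frac{6\gamma\nu}{N^2}=\frac3{N^2}. \tag{15}$$

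### 4) The output

Let $\Gamma$ be the event $\sum_tG_t\le3N$. Each $G_t$ has mean 2 and variance 2, so $\mathbb P(\Gamma^c)\le2/N$. Given $\Gamma^c$, Lemma 3 bounds the expected error by $2\nu$.

On $\Gamma$, apply Lemma 3 to Step 5 with $u=\tilde c$. The algorithm does not need to know this point. Both quantities averaged in (15) are nonnegative, so their bounds remain valid after multiplication by the indicator of $\Gamma$. Altogether,
$$\mathbb E[f(\hat x)-f(x^*)]\le\frac{(4+12+2\sqrt3)\nu}N\le\frac{20\nu}N.$$
Since $N\ge pK/108$, this is the claimed bound.

Finally, exact solutions are unnecessary. Regard (3) as a joint minimization over $x$ and the variables $u$ in (2). Every subproblem then consists of a Lipschitz convex function, accessible through the active processors, plus a known positive definite quadratic. The Lipschitz constant and the extreme eigenvalues of the quadratic are controlled by $n$, $p$ and $K$ alone. The projected stochastic subgradient method, run on a ball around the minimizer of the quadratic, therefore reaches any prescribed mean square accuracy with a number of queries independent of $d$.

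The data of each subproblem enter through linear terms, so its minimizer is a Lipschitz function of those data. There are at most $K$ subproblems, and $G_t\le K$ on $\Gamma$. Sufficiently accurate solutions thus change the expected error by an arbitrarily small amount. □

## Appendix C: Proof of Theorem 4

By scaling, take $C=\mu=1$. As in Theorem 3, it suffices to prove the lower bound for switches and the upper bound for slots.

*Lower bound.* Suppose that an algorithm with $W$ switches has error $\varepsilon$ on the regularized class. Given an instance satisfying Assumption 1 with $C=1$ and radius $R$, run it with $\psi_i=\frac12(f_i+\operatorname{dist}(\cdot,\chi))$ and project the output onto $\chi$. The error for (1) is at most $2\varepsilon+R^2$. By Theorem 3,
$$2\varepsilon+R^2\ge c_0R\,\rho_{\rm sw}(W)$$
for an absolute constant $c_0>0$. Taking $R=c_0\rho_{\rm sw}(W)/2$ gives $\varepsilon\ge c_0^2\rho_{\rm sw}(W)^2/8$.

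*Upper bound.* Use uniform switching. In the first slot, minimize $\frac1k\sum_{i\in S_1}\psi_i(x)+\frac12\|x\|^2$. Inequality (10), applied to the $\psi_i$ with $\eta=1$, bounds the expected error by $\varepsilon_0:=2\nu^2/p=2\rho(1)^2$.

The minimizer $x^*$ lies in the unit ball. Outside that ball, replace $\frac12\|x\|^2$ by $\|x\|-\frac12$. The modified functions are convex and 2-Lipschitz, and projection onto the ball does not increase them. In particular, $x^*$ still minimizes their average.

In phase $s\ge1$, run Algorithm 2 on the modified functions for $2^s$ slots, and project its output onto the unit ball. Center the algorithm at the preceding output and scale it to Lipschitz constant 2 and radius $\sqrt{2\varepsilon_{s-1}}$. By strong convexity, this radius bounds the root mean square distance to $x^*$. Appendix B therefore bounds the new expected error by
$$\varepsilon_s:=a\,\rho(2^s)\sqrt{\varepsilon_{s-1}}$$
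for an absolute constant $a\ge1$.

Since $\rho(2^{s-1})\le2\rho(2^s)$, induction gives $\varepsilon_s\le4a^2\rho(2^s)^2$. Stop at the largest $s\ge0$ with $2^{s+1}-1\le K$. Then $2^s\ge K/4$, so the error is $O(\rho(K)^2)$. □
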